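# Distributionally robust chance constraints with vector limits: An affine curvature criterion for convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many operating limits in power systems confine a vector of uncertain quantities to a convex region. When only the mean and covariance of the uncertainty are known, the resulting distributionally robust chance constraint is known to be convex in its coefficients if the region is an interval or, more generally, is defined by one convex quadratic inequality. In this paper we determine all closed convex regions with nonempty interior for which it is convex, assuming that the covariance matrix has rank at least two. The answer does not depend on the risk parameter. The constraint is convex if and only if every plane section through the interior of the region is a plane, a half-plane or a strip, or has nonnegative affine curvature. Thus half-spaces and slabs are the only admissible polyhedra, while every body sufficiently $C^4$-close to an ellipsoid is admissible. For bounded admissible regions we give an exact reformulation by a semi-infinite system of nuclear norm inequalities, and we show that the region is within a factor 11 of an ellipsoid in every dimension.

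## Nomenclature

**Sets**

- $K$ = operating region in $\mathbb R^m$
- $\mathbb B$ = closed Euclidean unit ball of the appropriate dimension
- $\mathcal P$ = ambiguity set
- $Z=Z(K)$ = feasible set of the chance constraint

**Parameters**

- $\omega$ = random forecast error in $\mathbb R^n$
- $\epsilon$ = risk parameter, $0<\epsilon<1$

**Decision Variables**

- $A\in\mathbb R^{m\times n}$ = response of the monitored quantities to $\omega$
- $b\in\mathbb R^m$ = mean of the monitored quantities

The Euclidean, Frobenius and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 1 Introduction

Chance constrained optimal power flow keeps line flows and generator outputs within their limits with high probability. In the DC model each limit is an interval. Xie and Ahmed [16] showed that the corresponding two-sided chance constraint, imposed for all distributions with a given mean and covariance, has an exact second order cone reformulation. Once reactive power is modeled, the limits concern vectors. The apparent power limit of a line is a disc [10], the capability chart of a generator is an intersection of discs and half-planes, and several interval limits imposed jointly form a box.

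For the mean-covariance ambiguity set, convexity is known for half-spaces [4] and intervals [16]. It also holds for regions defined by one convex quadratic inequality, because the worst-case conditional value-at-risk approximation is exact for quadratic loss functions [18] (see also [14]). Two-sided constraints have been studied under Gaussian and Wasserstein models [10, 13]. Sufficient conditions for the convexity of joint constraints, which restrict the ambiguity set or the way the uncertainty enters, are given in [5, 17].

These results do not say which property of an interval makes the two-sided constraint convex. An interval is at once a box, a norm ball and an ellipsoid, and each view suggests a different generalization. We therefore ask: *for which regions is the chance constraint convex?* To our knowledge, no characterization has been given, and no bounded example other than an ellipsoid is known. We prove the following for closed convex regions with nonempty interior.

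- If the covariance has rank at least two, the constraint is convex if and only if the region lies inside each of its bitangent parabolic cylinders (Theorem 1). In particular, convexity at one risk level implies convexity at all of them.
- This condition is local. Apart from planes, half-planes and strips, it says that plane sections have nonnegative affine curvature (Theorem 2). It holds on a $C^4$-neighborhood of the ellipsoids (Corollary 2).
- For bounded regions satisfying the condition, there is an exact semi-infinite convex reformulation extending that of [16] (Theorem 3), and the region is within a factor 11 of an ellipsoid (Theorem 4).

The geometric condition has a long history in the plane. Böhmer [3] proved that any five points of a smooth oval of positive affine curvature lie on an ellipse (see also [2]). Leichtweiß [9] studied supporting parabolas as the affine analogue of supporting lines. For smooth ovals, the planar case of Theorem 2 belongs to this classical theory. We include a proof because we need the statement without any a priori regularity.

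Section 2 states the model, Section 3 contains the results and their proofs, Section 4 works out examples, and Section 5 concludes.

## 2 Model Formulation

Suppose that $m$ monitored quantities have the form $A(x)\omega+b(x)$, where $A(\cdot)$ and $b(\cdot)$ are affine in the decision $x$. We consider the ambiguity set

$$\mathcal P=\{\mathbb P:\ \mathbb E_{\mathbb P}[\omega]=0,\ \mathbb E_{\mathbb P}[\omega\omega^\top]=I_n\} \tag{1}$$

and, for a closed set $K\subseteq\mathbb R^m$, the feasible set

$$Z=\Big\{(A,b):\ \inf_{\mathbb P\in\mathcal P}\mathbb P[A\omega+b\in K]\ge 1-\epsilon\Big\}. \tag{2}$$

A general covariance matrix $\Sigma=SS^\top$, with $S$ of full column rank, reduces to (1) through the linear surjection $A\mapsto AS$. Thus $n$ is the rank of the covariance. The chance constraint is convex in $x$ for every choice of $A(\cdot),b(\cdot)$ exactly when $Z$ is convex.

Since $(0,b)\in Z$ if and only if $b\in K$, convexity of $K$ is necessary. **Throughout, $K\neq\mathbb R^m$ is closed and convex and has nonempty interior.**

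A *slack* of $K$ at $y\in\partial K$ is a nonconstant affine function $\ell$ with $\ell\ge0$ on $K$ and $\ell(y)=0$. Slacks $\ell_1$ at $y_1$ and $\ell_2$ at $y_2$ are *matched* if $\ell_1(y_2)=\ell_2(y_1)=d>0$. To a matched pair we associate the convex quadratic function

$$q=(\ell_1-\ell_2)^2-2d(\ell_1+\ell_2)+d^2, \tag{3}$$

which can also be written as

$$q=(\ell_2-\ell_1-d)^2-4d\ell_1=(\ell_1-\ell_2-d)^2-4d\ell_2 . \tag{4}$$

If the two supporting hyperplanes are parallel, then $\ell_1+\ell_2=d$ and $q=-4\ell_1\ell_2$. Otherwise $\{q=0\}$ is a parabolic cylinder tangent to these hyperplanes at $y_1$ and $y_2$.

**Definition 1.** $K$ is *parabolically supported* if $q\le0$ on $K$ for every matched pair of slacks.

The whole space, which has no slacks, is regarded as parabolically supported when it arises as a section.

## 3 Convexity of Chance Constraint (2)

### 3.1 Approximation by Inscribed Ellipsoids

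A *certificate* for $(A,b)$ is a triple $(c,E,W)$ such that

$$c+E\mathbb B\subseteq K,\qquad [A,\ b-c]=EW,\qquad \|W\|_F^2\le\epsilon. \tag{5}$$

The matrix $E$ may have any number of columns. The certificate is *solid* if $E$ has rank $m$. The next result is a form of the generalized Chebyshev inequality [15].

**Proposition 1.** *The set $Z$ is closed and contains every point that has a certificate. The points with a solid certificate are dense in $Z$.*

*Proof.* For each $\mathbb P$, the probability in (2) is upper semicontinuous in $(A,b)$ by Fatou's lemma, so $Z$ is closed. Under (5) we have $A\omega+b=c+Eu$ with $u=W(\omega;1)$ and $\mathbb E\|u\|^2\le\epsilon$. Markov's inequality gives $(A,b)\in Z$.

For density we use moment duality [6, 12]. Since the covariance in (1) is positive definite, the supremum over $\mathcal P$ of the probability of a Borel set equals the minimum of $\mathbb E\psi$ over quadratic majorants $\psi$ of its indicator, and this minimum is attained. So for $(A,b)\in Z$ there is

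$$\psi(\omega)=(\omega-\omega_0)^\top Q(\omega-\omega_0)+r,\qquad Q\succeq0,\quad r\ge0,$$

with $\mathbb E\psi\le\epsilon$, and with $\psi(\omega)\ge1$ whenever $A\omega+b\notin K$. Replacing $\psi$ by $(\psi-r)/(1-r)$, we may assume that $r=0$.

For $\delta>0$ put $Q_\delta=Q+\delta I$ and

$$c=A\omega_0+b,\qquad E=AQ_\delta^{-1/2},\qquad W=Q_\delta^{1/2}[I,-\omega_0].$$

The first two conditions of (5) hold, and $\|W\|_F^2\le\epsilon+O(\delta)$. Multiplying $W$ by a factor that tends to one gives certified points converging to $(A,b)$.

Finally, fix a ball $z_0+\rho\mathbb B\subseteq K$. If $(c,E,W)$ certifies $(A,b)$, then $\big((1-\delta)c+\delta z_0,\ [(1-\delta)E,\delta\rho I],\ (W;0)\big)$ is a solid certificate for $((1-\delta)A,(1-\delta)b+\delta z_0)$. $\square$

### 3.2 Exact Characterization

The following theorem is the main result of the paper.

**Theorem 1.** *Let $\epsilon\in(0,1)$. If $K$ is parabolically supported, then $Z$ is convex for every $n\ge1$. Conversely, if $n\ge2$ and $Z$ is convex, then $K$ is parabolically supported.*

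We need two lemmas.

**Lemma 1.** *(a) If $K$ is parabolically supported, so is its section by any affine subspace that meets its interior. For $m\ge2$, $K$ is parabolically supported if all such plane sections are.*

*(b) If $K$ is parabolically supported, then any two slacks at the same point are proportional. Consequently, any two slacks are either proportional or can be rescaled to be matched.*

*Proof.* (a) By the separation theorem, a slack of such a section extends to a slack of $K$. This gives the first claim. For the second, take a matched pair and $z\in\operatorname{int}K$. Restricting to a plane through $y_1,y_2,z$ gives $q(z)\le0$, and continuity extends this to $K$.

(b) The claim is trivial for $m=1$. Otherwise, by (a), it suffices to exclude a corner when $m=2$. Suppose that near the origin $\partial K$ is the graph of a convex function $f$, with $K$ above it and $J=f'_+(0)-f'_-(0)>0$.

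For small $t>0$, let $L_{\pm t}(z)=z_2-f(\pm t)-g_{\pm t}(z_1\mp t)$, where $g_{\pm t}\in\partial f(\pm t)$. These are slacks at $(\pm t,f(\pm t))$, and each takes the value $Jt+o(t)$ at the other's point. Rescale them to be matched with $d=1$. As $t\downarrow0$, we have $J^2t^2q(z)\to J^2z_1^2$. Hence $z_1=0$ on $K$, which is impossible.

For the last claim, if $\ell_1(y_2)=0$ or $\ell_2(y_1)=0$, then both functions are slacks at the same point. $\square$

**Lemma 2.** *Let $K$ be parabolically supported, let $q$ be given by (3), and let $c+E\mathbb B\subseteq K$ with $E$ of rank $m$. Then there is $\mu>0$ such that*

$$q(c+Eu)\le\mu(\|u\|^2-1)\quad\text{for all }u. \tag{6}$$

*Proof.* The left side is a quadratic function that is nonpositive on $\mathbb B$, so the S-lemma [11] gives (6) with some $\mu\ge0$. Since $q$ is unbounded above and $E$ is surjective, $\mu>0$. $\square$

*Proof of Theorem 1.* **Sufficiency.** By Proposition 1, it is enough to show that the midpoint of two points with solid certificates $(c_k,E_k,W_k)$, $k=0,1$, has a certificate. For $\theta\in(0,1)$ let

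$$c=\frac{c_0+c_1}{2},\qquad E_\theta=\frac12\Big[\frac{E_0}{\sqrt\theta},\ \frac{E_1}{\sqrt{1-\theta}}\Big],\qquad W_\theta=\begin{bmatrix}\sqrt\theta\,W_0\\ \sqrt{1-\theta}\,W_1\end{bmatrix}.$$

The sets $c+E_\theta\mathbb B$ are the classical outer ellipsoids of a Minkowski average [8]. For every $\theta$, the midpoint satisfies the last two conditions of (5). It remains to find $\theta$ with $c+E_\theta\mathbb B\subseteq K$.

For a slack $\ell$, put $s_k=\|E_k^\top\nabla\ell\|$, so that $0<s_k\le\ell(c_k)$. Then $\ell\ge0$ on $c+E_\theta\mathbb B$ exactly when $\theta$ belongs to

$$\Theta(\ell)=\Big\{\theta\in(0,1):\ \frac{s_0^2}{\theta}+\frac{s_1^2}{1-\theta}\le4\ell(c)^2\Big\}.$$

This is a compact interval, and it contains $s_0/(s_0+s_1)$.

We claim that any two of these intervals intersect. By Lemma 1(b), we may assume that the slacks $\ell_1,\ell_2$ are matched. Apply Lemma 2 to the two given ellipsoids to get $\mu_0,\mu_1>0$, and set $\theta=\mu_0/(\mu_0+\mu_1)$. For $u=(u_0;u_1)$, convexity of $q$ gives

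$$q(c+E_\theta u)\le\frac{\mu_0}2\Big(\frac{\|u_0\|^2}{\theta}-1\Big)+\frac{\mu_1}2\Big(\frac{\|u_1\|^2}{1-\theta}-1\Big)=\frac{\mu_0+\mu_1}2(\|u\|^2-1).$$

Thus $q\le0$ on $c+E_\theta\mathbb B$. By (4), both slacks are nonnegative there, which proves the claim.

Pairwise intersecting compact intervals have a common point. As $K$ is the intersection of the half-spaces $\{\ell\ge0\}$ over all slacks, this point is the required $\theta$.

**Necessity.** Let $n\ge2$ and let $Z$ be convex. Fix matched slacks $\ell_1,\ell_2$ at $y_1,y_2$, scaled so that $d=1$. For $c,u,v\in\mathbb R^m$, let $\Lambda(c,u,v)$ be the pair $(A,b)$ defined by

$$A\omega+b=c+\big(\epsilon+\sqrt{\epsilon(1-\epsilon)}\,\omega_1\big)u+\sqrt\epsilon\,\omega_2\,v. \tag{7}$$

The map $\Lambda$ is linear. For $a>0$, write $w_+(a)=c+u+av$ and $w_-(a)=c+u-v/a$.

*Step 1. If $\Lambda(c,u,v)\in Z$, then for each $a>0$ at least one of $w_\pm(a)$ lies in $K$.*

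Let $\xi$ take the values $a$ and $-1/a$ with probabilities $1/(1+a^2)$ and $a^2/(1+a^2)$. It has mean zero and variance one. Let $\chi$ be an independent Bernoulli variable with mean $\eta\in(0,1)$, and put

$$\omega_1=\frac{\chi-\eta}{\sqrt{\eta(1-\eta)}},\qquad \omega_2=\frac{\chi\xi}{\sqrt\eta}.$$

With independent random signs as the remaining coordinates, this defines a member of $\mathcal P$. If $\eta=\epsilon$, the values of (7) on the event $\chi=1$ are $w_\pm(a)$. If both lie outside the closed set $K$, the two values remain outside for $\eta$ slightly larger than $\epsilon$. The violation probability then exceeds $\epsilon$.

*Step 2. A family of feasible points.*

For $z\in K$ and $r\in\mathbb R$, let $\Pi(z,r)$ be the triple

$$c=\frac{y_1+z}2,\qquad u=\frac{1-r^2}{1+r^2}\cdot\frac{y_1-z}2,\qquad v=\frac{2r}{1+r^2}\cdot\frac{y_1-z}2.$$

Then (7) has the form $c+\zeta(y_1-z)/2$ with $\mathbb E\zeta^2=\epsilon$. It lies in $K$ when $|\zeta|\le1$, so $\Lambda(\Pi(z,r))\in Z$. For this triple,

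$$w_+(a)=y_1+\frac{r^2-ra}{1+r^2}(z-y_1),\qquad w_-(a)=y_1+\frac{r^2+r/a}{1+r^2}(z-y_1). \tag{8}$$

In particular, $\Pi(y_2,a)$ has $w_+(a)=y_1$ and $w_-(a)=y_2$.

*Step 3. Mixing two of them.*

Fix $z\in K$, $a>0$ and $\sigma,k\in\mathbb R$. By convexity, $\Lambda$ maps the triple $(1-\delta)\Pi(y_2,a)+\delta\,\Pi(z,\sigma a)$ into $Z$ for $\delta\in[0,1]$. For this triple, (8) gives

$$\ell_1\big(w_+(a+k\delta)\big)=\delta\Big(\lambda_1-\frac{ak}{1+a^2}\Big)+O(\delta^2),$$

$$\ell_2\big(w_-(a+k\delta)\big)=\delta\Big(\lambda_2+\frac{k}{a(1+a^2)}\Big)+O(\delta^2),$$

where

$$\lambda_1=\frac{(\sigma^2-\sigma)a^2}{1+\sigma^2a^2}\,\ell_1(z),\qquad \lambda_2=1+\frac{\sigma^2a^2+\sigma}{1+\sigma^2a^2}\,(\ell_2(z)-1).$$

If $\lambda_1+a^2\lambda_2<0$, choose $k$ with $\lambda_1<ak/(1+a^2)<-a^2\lambda_2$. Both slack values are then negative for small $\delta>0$, contradicting Step 1. Hence $\lambda_1/a^2+\lambda_2\ge0$. Letting $a\downarrow0$, we obtain

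$$\ell_1(z)\,\sigma^2+(\ell_2(z)-\ell_1(z)-1)\,\sigma+1\ge0\quad\text{for all }\sigma\in\mathbb R.$$

The discriminant of this polynomial is therefore nonpositive. By (4), it equals $q(z)$. $\square$

Sufficiency extends to every ambiguity set that restricts only the mean and the covariance, since the feasible set is then an intersection of linear preimages of sets of the form (2).

### 3.3 Reduction to Affine Curvature

Let $S\ne\mathbb R^2$ be a closed convex planar set with nonempty interior. In affine coordinates $(z_1,z_2)$, its *lower boundary* is $f(t)=\inf\{z_2:(t,z_2)\in S\}$, defined on the interior $I$ of the projection of $S$ to the first axis. This function is either finite and convex or identically $-\infty$.

**Definition 2.** $S$ has *nonnegative affine curvature* if, in all affine coordinates with a finite lower boundary $f$, the function $f$ is $C^2$, $f''>0$, and $(f'')^{-2/3}$ is concave.

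For a $C^4$ curve with $f''>0$, the equi-affine curvature is $-\frac12\big((f'')^{-2/3}\big)''$, and its sign does not depend on the affine coordinates [2]. It is positive for ellipses, zero for parabolas and negative for hyperbolas.

**Theorem 2.** *Let $m\ge2$. Then $K$ is parabolically supported if and only if every plane section through its interior is a plane, a half-plane or a strip, or has nonnegative affine curvature.*

*Proof.* Planes, half-planes and strips are parabolically supported. By Lemma 1(a), it remains to prove the equivalence for a planar set $S$ of none of these types. We write $G=(f'')^{-2/3}$.

**Sufficiency.** Every boundary point lies on a finite lower boundary in suitable coordinates, so it has a unique supporting line. Take a matched pair with $d=1$. If the supporting lines are parallel, then $q=-4\ell_1\ell_2\le0$ on $S$.

Otherwise use the coordinates $z_1=\ell_1-\ell_2$ and $z_2=\ell_1+\ell_2$, in which $q=z_1^2+1-2z_2$. The lower boundary is finite. The supporting lines at $y_1=(-1,1)$ and $y_2=(1,1)$ are not vertical, so $\pm1\in I$. The function $e(t)=f(t)-(t^2+1)/2$ satisfies $e(\pm1)=e'(\pm1)=0$, and we must show that $e\ge0$.

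*Case 1.* If $G\le1$ on $I$, then $e$ is convex and the claim follows.

*Case 2.* Suppose that $G>1$ somewhere. By concavity, $G$ takes the value 1 at most twice. By Rolle's theorem, $e''=f''-1$ has two zeros $t_1<t_2$ in $(-1,1)$. Hence $e''<0$ on $(t_1,t_2)$ and $e''>0$ outside $[t_1,t_2]$. On each outer interval $e$ is convex and has a double zero, so it is nonnegative there. On $[t_1,t_2]$ it is concave with nonnegative end values. Thus $e\ge0$.

**Necessity.** The gradients of the slacks span $\mathbb R^2$. By Lemma 1(b), each boundary point therefore lies on a parabola enclosing $S$, so $S$ is strictly convex. A finite lower boundary $f$ is thus strictly convex and $C^1$. Put

$$L_s(z)=z_2-f(s)-f'(s)(z_1-s),\qquad D(s,t)=L_s(t,f(t)).$$

For $s\ne t$, the slacks $L_s/D(s,t)$ and $L_t/D(t,s)$ are matched with $d=1$. Substituting $L_t=L_s-(f'(t)-f'(s))(z_1-s)+D(t,s)$ into (4) gives

$$\big(\alpha(z_1-s)+\beta L_s(z)\big)^2\le2L_s(z)\quad\text{for all }z\in S, \tag{9}$$

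where

$$\alpha=\frac{(f'(t)-f'(s))\,\rho}{\sqrt{2D(s,t)}},\qquad \beta=\frac{1-\rho}{\sqrt{2D(s,t)}},\qquad \rho=\frac{D(s,t)}{D(t,s)}.$$

*Step 1. Regularity.* Let $s,t$ range over a compact subinterval of $I$. Since $S$ contains a disc, (9) bounds $\alpha$ and $\beta$ uniformly. The bound on $\beta$ shows that $\rho\to1$ uniformly as $|t-s|\to0$. Moreover,

$$D(s,t)+D(t,s)=(f'(t)-f'(s))(t-s),$$

so the bound on $\alpha$ shows that $f'$ is locally Lipschitz. Thus $D(s,t)$ and $D(t,s)$ are $O(|t-s|^2)$. Using the bound on $\beta$ again,

$$(f'(t)+f'(s))(t-s)-2(f(t)-f(s))=D(t,s)(1-\rho)=O(|t-s|^3).$$

This estimate is preserved by mollification. For a smooth function, the left side equals $\int_s^t(r-s)(t-r)f'''(r)\,dr$. So the mollifications of $f$ have locally uniformly bounded third derivatives, and $f$ is $C^2$.

*Step 2. An osculating parabola encloses $S$.* Letting $z$ tend to $(s,f(s))$ along the graph in (9) gives $f''(s)\ge\alpha^2>0$. Now let $t\downarrow s$. Then $\alpha\to\sqrt{f''(s)}$, and $\beta$ converges along a subsequence. Hence for each $s\in I$ there is $\beta\in\mathbb R$ with

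$$\big(\sqrt{f''(s)}\,(z_1-s)+\beta L_s(z)\big)^2\le2L_s(z)\quad\text{for all }z\in S. \tag{10}$$

*Step 3. Concavity.* Suppose that $G$ lies below one of its chords $H$ somewhere in $(t_1,t_2)$. For small $\eta>0$, the function $G-H+\eta(t-t_1)(t_2-t)$ has an interior minimum, say at $s$. Thus a strictly convex quadratic touches $G$ from below at $s$.

Normalize so that $s=0$, $f(0)=f'(0)=0$ and $f''(0)=1$. Then for some $\gamma$ we have $G(t)>1-2\gamma t$ for all small $t\ne0$.

The lower branch $\pi_\gamma$ of the parabola $(z_1+\gamma z_2)^2=2z_2$ satisfies

$$\pi_\gamma''(t)=(1-2\gamma t)^{-3/2},\qquad \pi_\gamma(t)=\tfrac12t^2+\tfrac12\gamma t^3+O(t^4).$$

Integrating $f''<\pi_\gamma''$ twice gives $f<\pi_\gamma$ for small $t\neq 0$, while (10) gives $f\ge\pi_\beta$. So $\pi_\beta<\pi_\gamma$ on both sides of 0. This is impossible, because the difference vanishes if $\beta=\gamma$ and changes sign otherwise. $\square$

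In suitable coordinates $K=K_0\times\mathbb R^k$, where $K_0$ contains no line. Slacks are constant along the second factor, so $K$ is parabolically supported if and only if $K_0$ is.

**Corollary 1.** *(a) A polyhedron $K$ is parabolically supported if and only if it is a half-space or a slab.*

*(b) If $K_0$ is unbounded, then $K$ is parabolically supported if and only if $K_0$ is a half-line or a solid elliptic paraboloid.*

*Proof.* Intervals and half-lines are parabolically supported. So are elliptic paraboloids, whose plane sections are ellipses and parabolas. A polyhedron $K_0$ of dimension at least two has a vertex, which Lemma 1(b) excludes. This proves (a).

For (b), let $K_0$ be parabolically supported and of dimension at least two, and take a recession direction as the vertical axis. A vertical plane section through the interior contains no line. It is therefore strictly convex and has a finite lower boundary $f$ with $G$ positive and concave.

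Suppose that $I$ has a finite endpoint $t_0$. Near $t_0$ we have $G(t)\ge\kappa|t-t_0|$ for some $\kappa>0$. Hence $f''=O(|t-t_0|^{-3/2})$, and $f$ is bounded near $t_0$. The boundary of the section then contains a vertical ray, contradicting strict convexity.

So $I=\mathbb R$, and the positive concave function $G$ is constant. Thus $K_0$ is the epigraph of a finite convex function that is a strictly convex quadratic on every line. Such a function is a quadratic polynomial with positive definite Hessian. $\square$

The bounded case is far less rigid. Suppose that $\partial K$ is $C^4$ with positive definite second fundamental form. Near any boundary point, in suitable affine coordinates $(w,h)\in\mathbb R^{m-1}\times\mathbb R$, it is a graph

$$h=F(w)=\tfrac12\|w\|^2+\tfrac16F_3(w,w,w)+\tfrac1{24}F_4(w,w,w,w)+o(\|w\|^4),$$

with symmetric multilinear forms $F_3,F_4$.

**Corollary 2.** *Let $m\ge2$, and let $K$ be bounded with such a boundary. Then $K$ is parabolically supported if and only if, at every boundary point and for every unit vector $v$,*

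$$3F_4(v,v,v,v)+4F_3(v,v,v)^2\ \ge\ 9\,\|F_3(v,v,\cdot)\|^2. \tag{11}$$

*In particular, every body sufficiently $C^4$-close to a given ellipsoid is parabolically supported.*

*Proof.* A plane through the boundary point that meets the interior is spanned by $(v,0)$ and $(w,1)$, with $\|v\|=1$ and $w\perp v$. The lower boundary of the section solves $f(t)=F(tv+f(t)w)$. Expanding at $t=0$ gives

$$f''=1,\qquad f'''=F_3(v,v,v),\qquad f''''=F_4(v,v,v,v)+6F_3(v,v,w)+3\|w\|^2.$$

The affine curvature has the sign of $3f''f''''-5(f''')^2$. The minimum of $9\|w\|^2+18F_3(v,v,w)$ over $w\perp v$ is $9F_3(v,v,v)^2-9\|F_3(v,v,\cdot)\|^2$. Theorem 2 now gives (11).

For the unit sphere, (11) reads $9\ge0$. By compactness, this strict inequality persists under small $C^4$ perturbations. $\square$

### 3.4 Exact Reformulation

A *balanced family* consists of $k\ge1$ pairwise matched slacks $\ell_1,\dots,\ell_k$, together with weights $p_i\ge0$ that sum to one. The matching constant $d$ may differ from pair to pair. Put $g_i=\nabla\ell_i$, $\bar g=\sum_ip_ig_i$ and

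$$N=\frac1\epsilon\sum_ip_ig_ig_i^\top-\bar g\bar g^\top\succeq0.$$

Define the closed convex set

$$\widehat Z=\Big\{(A,b):\ \|N^{1/2}A\|_*\le\sum_ip_i\ell_i(b)\ \text{ for every balanced family}\Big\}. \tag{12}$$

**Theorem 3.** *Let $K$ be bounded. Then $\widehat Z\subseteq Z$. If $K$ is parabolically supported, then $\widehat Z=Z$.*

For $n\ge2$, Theorem 1 shows that equality holds in no other case.

*Proof.* **The inclusion $Z\subseteq\widehat Z$ for parabolically supported $K$.** By Proposition 1, it suffices to consider a point with a solid certificate $(c,E,W)$. Fix a balanced family, and put $t_i=\ell_i(c)$ and $s_i=\|E^\top g_i\|\in(0,t_i]$. Consider the nonempty compact intervals

$$\{\lambda>0:\ s_i^2/\lambda+\lambda\le2t_i\}.$$

For any two indices, (4) and (6) show that both slacks satisfy $2\ell(c+Eu)+\lambda\|u\|^2\ge\lambda$ for all $u$, with $\lambda=\mu/(2d)$. Minimizing over $u$ shows that this $\lambda$ lies in both intervals. Hence one $\lambda$ lies in all of them, and

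$$\Big(\sum_ip_is_i^2\Big)^{1/2}\le\frac12\Big(\frac1\lambda\sum_ip_is_i^2+\lambda\Big)\le\sum_ip_it_i.$$

Write $W=[W_1,w_0]$, so that $A=EW_1$ and $b=c+Ew_0$. By the Cauchy–Schwarz inequality,

$$\|N^{1/2}A\|_*-\bar g^\top Ew_0\le\big(\|N^{1/2}E\|_F^2+\|E^\top\bar g\|^2\big)^{1/2}\|W\|_F\le\Big(\sum_ip_is_i^2\Big)^{1/2}.$$

Since $\sum_ip_i\ell_i(b)=\sum_ip_it_i+\bar g^\top Ew_0$, the inequality in (12) follows.

**The inclusion $\widehat Z\subseteq Z$.** Suppose that $(A,b)\in\widehat Z\setminus Z$. Families with $k=1$ show that $b\in K$. The convex set $\widehat Z$ contains $\{0\}\times K$ and $Z$ is closed, so we may assume that $b\in\operatorname{int}K$. Restricting $\omega$ to the row space of $A\neq0$, we may also assume that $A$ is injective. Then $\Omega=\{\omega:A\omega+b\in K\}$ is compact and has 0 in its interior.

Among the ellipsoids $\omega_0+V\mathbb B\subseteq\Omega$ with $V$ invertible, choose one minimizing

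$$\eta=\|W\|_F^2,\qquad W=[W_1,w_0]=V^{-1}[I,-\omega_0].$$

The minimum is attained because $\Omega$ is compact and $\eta\ge\|V^{-1}\|_F^2$. We have $\eta>\epsilon$, since otherwise $(A\omega_0+b,AV,W)$ would be a certificate.

In the variable $u=W_1\omega+w_0$, the set $\Omega$ becomes a convex body $\Omega'\supseteq\mathbb B$. Let $U=\partial\Omega'\cap\partial\mathbb B$. Following John's argument [7], we claim that $(WW^\top,w_0)$ belongs to the convex cone generated by $\{(uu^\top,u):u\in U\}$. This cone is closed, as $U$ is compact and each $uu^\top$ has trace one.

If the claim fails, separation gives a symmetric matrix $\Delta$ and a vector $\nu$ with

$$u^\top\Delta u+u^\top\nu<0\ \text{ on }U,\qquad \langle\Delta,WW^\top\rangle+\nu^\top w_0>0.$$

(The first inequality is made strict by subtracting a small multiple of $I$ from $\Delta$.) Comparing support functions, we have $t\nu+(I+t\Delta)\mathbb B\subseteq\Omega'$ for small $t>0$. This ellipsoid has objective value

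$$\|(I+t\Delta)^{-1}(W-t[0,\nu])\|_F^2=\eta-2t\big(\langle\Delta,WW^\top\rangle+\nu^\top w_0\big)+O(t^2)<\eta,$$

a contradiction.

Thus there are distinct $u_i\in U$ and weights $p_i\ge0$ with

$$WW^\top=\eta M,\qquad w_0=\eta\bar u,\qquad\text{where } M=\sum_ip_iu_iu_i^\top,\quad \bar u=\sum_ip_iu_i.$$

Taking traces shows that the weights sum to one.

Define $\ell_i(A\omega+b)=1-u_i^\top(W_1\omega+w_0)$. As in Lemma 1(a), this function extends to a slack of $K$ at the point $y_i$ that corresponds to $u_i$. The family is balanced, since $\ell_i(y_j)=1-u_i^\top u_j>0$ for $i\ne j$.

We have $M/\eta-\bar u\bar u^\top=W_1W_1^\top/\eta^2$. Also $M\succ0$, $W_1$ is invertible, and $\eta>\epsilon$. Therefore

$$A^\top NA=W_1^\top\big(M/\epsilon-\bar u\bar u^\top\big)W_1\succ\big(W_1^\top W_1/\eta\big)^2.$$

It follows that

$$\|N^{1/2}A\|_*>\frac{\|W_1\|_F^2}{\eta}=1-\eta\|\bar u\|^2=\sum_ip_i\ell_i(b),$$

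which contradicts $(A,b)\in\widehat Z$. $\square$

Each inequality in (12) is semidefinite representable. The system is semi-infinite, and we make no claim about its computational complexity.

### 3.5 Quality of Approximation of $K$ by an Ellipsoid

A general convex body in $\mathbb R^m$ can be approximated by an ellipsoid only up to a factor $m$ [7]. For parabolically supported bodies, the factor does not depend on the dimension.

**Theorem 4.** *If $K$ is bounded and parabolically supported, there are a point $c$ and an ellipsoid $\mathcal E$ centered at the origin such that*

$$c+\mathcal E\subseteq K\subseteq c+11\,\mathcal E.$$

*Proof.* We may assume that $m\ge2$. By Theorem 2, $K$ is strictly convex. By Alexandrov's theorem [1], $\partial K$ has a second order Taylor expansion at some point $y$. Choose affine coordinates $(w,h)$ such that $y=(0,0)$, $0\le h\le1$ on $K$, and $y'=(0,1)\in K$. The quadratic term at $y$ is positive definite by Theorem 2, so we may normalize it to $\frac12\|w\|^2$.

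Fix a unit vector $v$ and consider the section $\{(t,h):(tv,h)\in K\}$. Let $(\tau,\eta)$ be its rightmost point. By strict convexity, $\tau>0$ and $0<\eta<1$. The slacks $h/\eta$ at $y$ and $1-t/\tau$ at $(\tau,\eta)$ are matched. Hence, on the section,

$$(t/\tau+h/\eta)^2\le4h/\eta.$$

Evaluating at $y'$ gives $\eta\ge1/4$. Exchanging the roles of $y$ and $y'$ gives $\eta\le3/4$. Approaching $y$ along the boundary, where $h\sim t^2/2$, gives $\tau^2\ge\eta/2\ge1/8$.

In the other direction, (10) gives $(t+\beta h)^2\le2h$ on the section, and evaluating at $y'$ gives $|\beta|\le\sqrt2$. Hence

$$\tau\le\sqrt{2\eta}+\sqrt2\,\eta<2.3.$$

One of the segments from $(\tau,\eta)$ to $y$ or $y'$ crosses the level $h=1/2$ at some $t\ge2\tau/3>0.23$. With $X=\|w\|/0.23$ and $Y=|2h-1|$, we conclude that

$$\{X+Y\le1\}\subseteq K\subseteq\{X\le10,\ Y\le1\}.$$

By Cauchy–Schwarz, the ellipsoid $\{1.1X^2+11Y^2\le1\}$ lies in the set on the left. On the set on the right, $1.1X^2+11Y^2\le121$. $\square$

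## 4 Illustration

**Example 1 (two-sided limits).** Let $K=[-T,T]$ and $A=a^\top$. Up to scaling, the balanced families are formed from the slacks $T+z$ and $T-z$. Theorem 3 gives

$$Z=\Big\{(a,b):\ \sqrt{1/\epsilon-\beta^2}\,\|a\|+\beta|b|\le T\ \text{ for all }\beta\in[0,1]\Big\}.$$

Maximizing over $\beta$ recovers the description in [16].

**Example 2 (a sharp threshold).** For $0\le\delta<1/8$, let $K_\delta$ be the smooth planar body with support function $1+\delta\cos3\theta$. It is an ellipse only for $\delta=0$. Its radius of curvature is $R=1-8\delta\cos3\theta$.

For a graph with tangent angle $\phi$, put $\gamma=R^{-1/3}$. Then $dt=R\cos\phi\,d\phi$ and $G=(\cos\phi/\gamma)^2$, which gives $d^2G/dt^2=-2\gamma^3(\gamma+\gamma'')$. Here primes denote derivatives with respect to the angle. So the affine curvature has the sign of

$$9R^2-3RR''+4(R')^2=9R\,(1-32\delta\cos3\theta)+4(R')^2.$$

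This expression is nonnegative everywhere if $\delta\le1/32$, and it is negative at $\theta=0$ otherwise. Thus, for every $n\ge2$ and every $\epsilon\in(0,1)$,

$$Z(K_\delta)\text{ is convex if and only if }\delta\le1/32.$$

**Example 3 (joint limits).** Let $C=[-1,1]^m$ with $m\ge2$, and let $n\ge2$. By Corollary 1, $Z(C)$ is not convex. In high dimension, rounding the corners cannot repair this at small cost. Suppose that $C\subseteq K\subseteq\lambda C$ and $Z(K)$ is convex. Theorem 4 and the symmetry of $C$ give $C\subseteq11\mathcal E\subseteq11\lambda C$. The Banach–Mazur distance from the cube to the ball is $\sqrt m$, so $\lambda\ge\sqrt m/11$.

Table 1 lists further cases. For the $\ell_p$ ball with $1<p<\infty$, a coordinate section has lower boundary $-1+|t|^p/p+\cdots$. This is not $C^2$ if $p<2$, and it has $f''(0)=0$ if $p>2$.

*Table 1: Convexity of $Z$ for $m\ge2$, $n\ge2$ and any $\epsilon\in(0,1)$*

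| Region $K$ | $Z$ convex? | Reason |
|---|---|---|
| Ellipsoid, elliptic paraboloid, slab, half-space | Yes | [4, 16, 18] |
| Small $C^4$ perturbation of an ellipsoid | Yes | Corollary 2 |
| Box, or any polyhedron other than a slab or half-space | No | Corollary 1(a) |
| Capability chart with a corner; second order cone | No | Lemma 1(b) |
| Convex region bounded by one sheet of a two-sheeted hyperboloid | No | Corollary 1(b) |
| $\ell_p$ ball, $p\ne2$ | No | Theorem 2 |

The negative entries concern the full set $Z$. A particular model, for instance one with $A$ fixed, sees only an affine slice of $Z$, and that slice may still be convex.

## 5 Conclusion

For covariance matrices of rank at least two, we have characterized the convex regions whose mean-covariance chance constraint is convex. The criterion is the sign of the affine curvature of their plane sections, and it is the same at every risk level. Among polyhedra, convexity stops at the two-sided constraint of [16]. Among smooth bodies, it extends beyond quadrics to a class with nonempty interior in the $C^4$ topology.

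Three questions remain open. The necessity proof uses two uncertain parameters, so rank one is not classified here. We do not know which non-quadric regions admit a finite conic representation of $Z$. Finally, we do not expect the constant 11 in Theorem 4 to be sharp.

## References

[1] Alexandrov, A. D. (1939). Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. *Leningrad State University Annals, Mathematics Series*, 6:3–35.

[2] Blaschke, W. (1923). *Vorlesungen über Differentialgeometrie II: Affine Differentialgeometrie*. Springer.

[3] Böhmer, P. (1905). Über elliptisch-konvexe Ovale. *Mathematische Annalen*, 60:256–262.

[4] Calafiore, G. C. and El Ghaoui, L. (2006). On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications*, 130(1):1–22.

[5] Hanasusanto, G. A., Roitch, V., Kuhn, D., and Wiesemann, W. (2017). Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, 65(3):751–767.

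[6] Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197.

[7] John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience.

[8] Kurzhanski, A. and Vályi, I. (1997). *Ellipsoidal Calculus for Estimation and Control*. Birkhäuser.

[9] Leichtweiß, K. (2002). On the affine convexity of convex curves and hypersurfaces. *Beiträge zur Algebra und Geometrie*, 43(1):135–152.

[10] Lubin, M., Bienstock, D., and Vielma, J. P. (2015). Two-sided linear chance constraints and extensions. arXiv:1507.01995.

[11] Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Review*, 49(3):371–418.

[12] Shapiro, A. (2001). On duality theory of conic linear problems. In *Semi-Infinite Programming: Recent Advances*, pages 135–165. Kluwer.

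[13] Shen, H. and Jiang, R. (2022). Wasserstein two-sided chance constraints with an application to optimal power flow. arXiv:2204.00191.

[14] Van Parys, B. P. G., Kuhn, D., Goulart, P. J., and Morari, M. (2016). Distributionally robust control of constrained stochastic systems. *IEEE Transactions on Automatic Control*, 61(2):430–442.

[15] Vandenberghe, L., Boyd, S., and Comanor, K. (2007). Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49(1):52–64.

[16] Xie, W. and Ahmed, S. (2018a). Distributionally robust chance constrained optimal power flow with renewables: A conic reformulation. *IEEE Transactions on Power Systems*, 33(2):1860–1867.

[17] Xie, W. and Ahmed, S. (2018b). On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization*, 28(2):1151–1182.

[18] Zymler, S., Kuhn, D., and Rustem, B. (2013). Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137:167–198.
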